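# THE GEOMETRIC PROGRAM BEHIND EMPIRICAL LIKELIHOOD FOR NONNEGATIVE SIMULATION OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The empirical likelihood confidence bound of Lam and Qian (2016) is the value of a nonconvex program, and its coverage is asymptotic. We ask what happens when the weights in this program may sum to less than one. Let $t$ be the log-likelihood budget and $K$ the smallest ratio of data size to run length. For every nonnegative output, the relaxed lower bound solves a convex program and lies within a factor $e^{t/K}$ of the original. For fixed $t$ and integer $K$, reducing this exponent by any constant factor is NP-hard. For outputs in $[0,1]$ whose standard error exceeds an explicit multiple of $1/K$, the relaxation is exact. If each run draws from the data without replacement, the relaxed bound exceeds the truth with probability at most $(1+t\log K)e^{-t}$, for any number of runs. Fixing the Lagrange multiplier in advance, at any value of at least $1/K$, reduces this to $e^{-t}$.

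## 1 INTRODUCTION

When the input distributions of a simulation are known only through data, a confidence interval for its mean output has to reflect the sampling error of those data. Lam and Qian (2016) obtain such an interval from the empirical likelihood (EL) method (Owen 2001). They reweight the observations of each input model, limit the total loss of log-likelihood, and minimize and maximize the mean output over the weights. Because a run uses many variates, the objective is a nonconvex polynomial of high degree. They therefore solve the programs locally, and they prove coverage in the limit of large data with the run lengths fixed.

This paper asks what happens if the weights of each input model are only required to sum to *at most* one. For a nonnegative output, the missing mass can be read as an unobserved input value that sets the output of a run to zero. We show that this change addresses both computation and coverage. In both cases the governing quantity is

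$$K=\min_i n_i/T_i,$$

where $n_i$ is the data size and $T_i$ the run length of input model $i$.

Earlier work treats the nonconvexity as an obstacle. Ghosh and Lam (2019) prove local convergence for related worst-case programs. Lam and Qian (2017) describe the EL program as intractable in general and linearize it. Finite-sample coverage of EL is known for a single mean, that is, for one input model with run length one. There our relaxation is the likelihood ratio of Wang and Zhao (2003) and Honda and Takemura (2010), and Ming et al. (2026) prove the error bound $e^{-t}$. For nonlinear outputs, the closest work we know is the empirical Bernstein inequality of Maurer and Pontil (2018). For a complete U-statistic of order $T$, it needs a bounded kernel and has a remainder of order $T^2/n$.

Our first contribution is to determine how well the EL program can be solved. For nonnegative outputs, the relaxation is a geometric program (Duffin, Peterson, and Zener 1967) and loses at most a factor $e^{t/K}$. Unless P = NP, this exponent is optimal for every fixed rational $t$ and integer $K$. For outputs in $[0,1]$, we also give an explicit condition under which nothing is lost and the original program has only one stationary point.

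Our second contribution is a moment inequality for the penalized program, which holds when no observation is used twice within a run. It yields lower confidence bounds that cover both input and simulation error, for every nonnegative output and every simulation budget. These bounds need a larger $t$ than the asymptotic calibration does, and we quantify their width for outputs in $[0,1]$.

Section 2 treats the optimization problem, Section 3 treats coverage and width, and Section 4 concludes.

## 2 CONVEX RELAXATION OF THE EMPIRICAL LIKELIHOOD PROGRAM

The performance measure is $Z^*=\mathbb E\,h(\mathbf X_1,\dots,\mathbf X_m)<\infty$, where $\mathbf X_i$ consists of $T_i\ge1$ variates from $P_i$ and all variates are independent. We observe independent data $X_{i1},\dots,X_{in_i}$ from each $P_i$. Throughout, $h\ge0$ and we study lower bounds. If also $h\le1$, upper bounds follow by applying the results to $1-h$.

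We write the weight of $X_{ij}$ as $u_{ij}/n_i$ with $u_{ij}>0$, and put

$$\bar u_i=\frac1{n_i}\sum_j u_{ij},\qquad D(u)=-\sum_{i,j}\log u_{ij},\qquad \tau_i=\frac{T_i}{n_i},\qquad \mathcal S=\{u:\bar u_i=1\text{ for all }i\}.$$

Thus $\max_i\tau_i=1/K$, and $D\ge0$ on $\mathcal S$.

Let $\hat{\mathbb E}$ denote expectation over a run whose inputs are drawn uniformly from the data with replacement. Let $N_{ij}$ count the draws of $X_{ij}$, and write $u^N=\prod u_{ij}^{N_{ij}}$. The mean output under weights $u\in\mathcal S$ is

$$F(u)=\hat{\mathbb E}[h\,u^N].\tag{1}$$

More generally, an *output polynomial* is a finite sum $F(u)=\sum_Nf_Nu^N$ with $f_N\ge0$, over nonnegative integer arrays with $\sum_jN_{ij}=T_i$. In this section we exclude the trivial case $F\equiv0$.

For $t>0$, the EL program and its relaxation are

$$L^=(t)=\min\{F(u):D(u)\le t,\ \bar u_i=1\text{ for all }i\},\tag{2}$$

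$$L(t)=\min\{F(u):D(u)\le t,\ \bar u_i\le1\text{ for all }i\}.\tag{3}$$

The lower bound of Lam and Qian (2016) is (2) with objective (1) and $2t$ a $\chi^2_1$-quantile. We also use the penalized value

$$C(k)=\inf_{u\in\mathcal S}F(u)^ke^{D(u)},\qquad k>0,\tag{4}$$

which resembles the polynomial capacity of Gurvits (2008).

One elementary estimate will be used repeatedly. Let $\phi(x)=x-1-\log x$. Let $v(x)$ equal $\log x$ for $x\ge1$ and $x-1$ for $x<1$. The series for the exponential and the logarithm give

$$v^2\le2\phi,\qquad 0\le x-1-v\le\phi,\qquad 0\le v-\log x\le\phi.\tag{5}$$

Every $u$ feasible for (3) has $\sum\phi(u_{ij})\le t$. Hence, in the Euclidean norm,

$$\|u-1\|\le\Delta,\qquad\|\log u\|\le\Delta,\qquad\text{where }\Delta=t+\sqrt{2t}.\tag{6}$$

In particular, both minima are attained and positive.

### 2.1 Convexity and Duality

**Theorem 1** For every output polynomial, the following hold.

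(a) Program (3), with objective $\log F$, is convex in $y=\log u$. For $0<k\le K$, $\log C(k)$ is the unconstrained infimum of

$$\Phi_k(u)=k\log F(u)+\sum_i(n_i-kT_i)\log\bar u_i+D(u),$$

which is also convex in $y$.

(b) $L(t)\le L^=(t)\le e^{t/K}L(t)$.

(c) $L(t)=\max_{0<k\le K}\big(e^{-t}C(k)\big)^{1/k}$.

*Proof.* As functions of $y$, both $\log F$ and $\log\bar u_i$ are logarithms of sums of exponentials, and $D$ is linear. The coefficients $n_i-kT_i$ are nonnegative for $k\le K$. Rescaling the weights of one input model leaves $\Phi_k$ unchanged, so its infimum may be taken over $\mathcal S$. This proves (a).

Let $u$ be feasible for (3), and set $u'_{ij}=u_{ij}/\bar u_i$. Then $D(u)=D(u')-\sum_in_i\log\bar u_i$, so $u'$ is feasible for (2). By homogeneity,

$$F(u)=F(u')\prod_i\bar u_i^{T_i}\ge F(u')\,e^{-(t-D(u'))/K}.$$

Since $0\le D(u')\le t$, this proves (b). It also shows that $L(t)\ge(e^{-t}C(k))^{1/k}$ for all $k\le K$.

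For the converse, the constraint $D\le t$ is strict at $u\equiv1$. Convex duality therefore gives $\beta\ge0$ with

$$\log L(t)=\inf\{\log F(u)+\beta(D(u)-t):\bar u_i\le1\text{ for all }i\}.$$

Multiplying the weights of model $i$ by $x\in(0,1)$ adds $(T_i-\beta n_i)\log x$ to this objective. The infimum is finite, so $\beta\ge1/K$. Restricting it to $\mathcal S$ gives $L(t)\le(e^{-t}C(k))^{1/k}$ at $k=1/\beta$. □

### 2.2 Stationary Points and Exactness

Let $\mu_{ij}(u)=u_{ij}\,\partial\log F/\partial u_{ij}$. A feasible point of (2) is *stationary* if it satisfies the Karush–Kuhn–Tucker conditions

$$\mu_{ij}(u)=\beta-\lambda_iu_{ij},\qquad\beta\ge0,\qquad\beta(t-D(u))=0$$

for some $\beta$ and $\lambda_i$. Every local minimizer is stationary, by Slater's condition. Summing over $j$ gives $\lambda_i=\beta-\tau_i$, and so

$$\mu_{ij}(u)-\tau_i=(\beta-\tau_i)(1-u_{ij}).\tag{7}$$

For objective (1), let $\psi_{ij}=\hat{\mathbb E}[h\,(n_iN_{ij}-T_i)]$. This is the directional derivative used by Lam and Qian (2016), taken at the uniform weights. The delta-method standard error is $\hat s=(\sum_{i,j}\psi_{ij}^2/n_i^2)^{1/2}$.

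**Theorem 2** (a) For any output polynomial, every stationary point $u$ of (2) satisfies

$$F(u)\le e^{(2\Delta^2+t)/K}L(t).$$

If its multiplier satisfies $\beta\ge1/K$, then $u$ solves both (2) and (3). If $\beta>1/K$, it is their only solution.

(b) Let $F$ be given by (1) with $0\le h\le1$, and suppose that $\hat s>3\Delta/K$. Then (2) has exactly one stationary point, and $L^=(t)=L(t)$.

*Proof.* Let $u'$ be feasible for (3), and put $H_i=\sum_ju_{ij}\log(u_{ij}/u'_{ij})$. Then $H_i\ge\sum_j(u_{ij}-u'_{ij})\ge0$, and all $H_i$ vanish only if $u'=u$. By convexity in $y$,

$$\log\frac{F(u')}{F(u)}\ge\sum_{i,j}\mu_{ij}(u)\log\frac{u'_{ij}}{u_{ij}}=\beta\big(t-D(u')\big)+\sum_i(\beta-\tau_i)H_i.$$

This gives the claims for $\beta\ge1/K$ and $\beta>1/K$. In general $\beta-\tau_i\ge-1/K$, and (6) gives

$$\sum_iH_i=\langle u-1,\log u-\log u'\rangle+D(u')-D(u)\le2\Delta^2+t.$$

This completes (a).

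For (b), define the unit vector $d_{ij}=\psi_{ij}/(n_i\hat s)$, and let $W=\sum d_{ij}(N_{ij}-\tau_i)$. This is a sum of independent centered terms, one per draw, so

$$\hat{\mathbb E}W^2\le\sum_{i,j}\tau_id_{ij}^2\le1/K.$$

Thus $\hat s=\hat{\mathbb E}[hW]\le K^{-1/2}$, and the hypothesis forces $K>9\Delta^2$. For $u$ feasible for (2), it follows that

$$\hat{\mathbb E}(u^N-1)^2=\prod_i\Big(1+\frac1{n_i}\sum_j(u_{ij}-1)^2\Big)^{T_i}-1\le e^{\Delta^2/K}-1\le\frac{2\Delta^2}K.$$

Suppose that a stationary point has $\beta\le1/K$. Then (6) and (7) give $\|\mu(u)-\tau\|\le\Delta/K$. Since $F(u)\le1$, the Cauchy–Schwarz inequality yields

$$\hat s=F(u)\langle d,\mu(u)-\tau\rangle-\hat{\mathbb E}[h\,(u^N-1)W]\le(1+\sqrt2)\Delta/K,$$

a contradiction. So every stationary point has $\beta>1/K$, and (a) applies. □

To interpret the condition in (b), let

$$G_i(x)=\sum_{\ell=1}^{T_i}\big(\mathbb E[h\mid X_i(\ell)=x]-Z^*\big),\qquad s^2=\sum_i\frac{\operatorname{Var}G_i(X_{i1})}{n_i}.$$

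Lam and Qian (2016) fix the model, take all $n_i$ of a common order $n$, and assume $s>0$. For $0\le h\le1$, the law of large numbers for V-statistics then shows that $\hat s$ is of order $n^{-1/2}$, whereas $1/K$ is of order $1/n$. With probability tending to one, their program is therefore solved exactly by a convex one.

### 2.3 Optimality of the Approximation Factor

Call an instance *tabulated* if $m=1$, the data are listed, and $h\in[0,1]$ depends only on how often each distinct data value occurs in a run. The function $h$ is given by a table of its nonzero rational values, and the objective is (1).

For such instances, $F$ and its gradient can be evaluated in polynomial time. In the variables $y$, the feasible set of (3) is bounded by (6) and contains the cube $[-t/n_1,0]^{n_1}$. Fix $\varepsilon>0$. By Theorem 1, the ellipsoid method finds a number in $[e^{-(1+\varepsilon)t/K}L^=(t),\,L^=(t)]$ in polynomial time. The sign of $\varepsilon$ cannot be reversed.

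**Theorem 3** Fix a rational $t>0$, an integer $K\ge1$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm returns a number in $[e^{-(1-\varepsilon)t/K}L^=(t),\,L^=(t)]$ for every tabulated instance with $n_1/T_1=K$.

We reduce from Label Cover. An instance consists of a biregular bipartite graph with sides $A,B$, an alphabet $\Sigma$, and a map $\pi_{ab}:\Sigma\to\Sigma$ for each edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ sends the label of $b$ to the label of $a$. For every $\delta>0$ there is an alphabet for which the following two cases are NP-hard to distinguish (Arora et al. 1998, Raz 1998): some labeling satisfies all edges, or every labeling satisfies at most a fraction $\delta$.

Encoding such games as quadratic maximization over a polytope goes back to Bellare and Rogaway (1995); see also Brieden (2002). Here the quadratic form is supplied by $D$.

*Proof.* Take $\delta=\varepsilon/400$. We may assume $|\Sigma|\ge2$ and, by taking disjoint copies, $|A|\ge5/\delta$.

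*Construction.* For all vertices, labels $\sigma$ and edges $ab$, consider the inequalities

$$-x_{a\sigma}\le0,\qquad-|B|x_{b\sigma}\le0,\qquad|B|\sum_\sigma x_{b\sigma}\le1,\qquad x_{a\sigma}-|B|\sum_{\sigma':\pi_{ab}(\sigma')=\sigma}x_{b\sigma'}\le0.\tag{8}$$

Write them as $\langle\xi_l,x\rangle\le\theta_l$ for $l=1,\dots,M$, with integer vectors $\xi_l$ and $\theta_l\in\{0,1\}$.

Put $\zeta=\delta/(4|\Sigma|)$ and fix a rational $0<\kappa\le\varepsilon t/(2K)$. Choose an integer $q=O(\log M)$ with $(\kappa/M)2^{q\zeta}\ge e^{t/K}$. Then choose integers $\Lambda,J$ such that $\gamma=q\log2/\Lambda$ satisfies

$$\gamma\le\tfrac14,\qquad12t\le KJ\gamma^2|A|\le24t,\qquad J\ge\Lambda\max_l\|\xi_l\|_1.$$

The middle condition makes $J$ of order $\Lambda^2/(q^2|A|)$, so a polynomially large $\Lambda$ suffices.

The data take $d$ distinct values, indexed by $c\in\{0\}\cup((A\cup B)\times\Sigma)$. Each value is observed $KJ$ times, and $T_1=dJ$, so $n_1/T_1=K$. Let $z_c$ be the mean of $u$ over the observations equal to $c$, and set

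$$F=\prod_cz_c^J\,\Big(1+\frac\kappa M\sum_l2^{-q\theta_l}\prod_{c\ne0}(z_c/z_0)^{\Lambda\xi_{lc}}\Big).$$

This polynomial is homogeneous of degree $T_1$, with at most $M+1$ terms, all nonnegative. Multiplying each coefficient by $d^{T_1}$ and dividing by its multinomial coefficient gives a table for $h$. Rescaling $h$ into $[0,1]$ changes $L^=$ by a known factor, which we ignore.

For given $z$, the smallest value of $D(u)$ is $-KJ\sum_c\log z_c$, which we now call $D$. Parametrize the vectors $z$ of mean one by $x_c=\gamma^{-1}\log(z_c/z_0)$, so that $x_0=0$. With $\bar x$ the mean of the $d$ coordinates,

$$F=e^{-D/K}\Big(1+\frac\kappa M\sum_l2^{q(\langle\xi_l,x\rangle-\theta_l)}\Big),\qquad D=KJd\,\log\Big(\frac1d\sum_ce^{\gamma(x_c-\bar x)}\Big).$$

We have $w^2/3\le e^w-1-w\le w^2$ for $|w|\le1$, and $w/2\le\log(1+w)\le w$ for $0\le w\le1$. Hence, whenever $\max_c|x_c|\le2$,

$$\tfrac16KJ\gamma^2\sum_c(x_c-\bar x)^2\le D\le KJ\gamma^2\sum_cx_c^2.\tag{9}$$

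*All edges can be satisfied.* Set $x_{a\sigma}=1$ and $x_{b\sigma}=1/|B|$ at the labels of a satisfying labeling, and set all other coordinates to zero. Then (8) holds. Each $a\in A$ has one coordinate equal to 1 and another equal to 0, so $\sum_c(x_c-\bar x)^2\ge|A|/2$. By (9), $D\ge t$.

Shrinking $x$ toward zero preserves (8) and reaches a point with $D=t$. Therefore

$$L^=(t)\le(1+\kappa)e^{-t/K}\le e^{-(1-\varepsilon/2)t/K}.$$

*At most a fraction $\delta$ can be satisfied.* Take any $x$ with $D\le t$. If some inequality in (8) is violated by more than $\zeta$, then $F\ge1$ by the choice of $q$.

Otherwise put $p_{a\sigma}=x_{a\sigma}+\zeta$ and $p_{b\sigma}=|B|x_{b\sigma}+\zeta$. These numbers are nonnegative, and for every edge

$$p_{a\sigma}\le\sum_{\pi_{ab}(\sigma')=\sigma}p_{b\sigma'}+2\zeta.$$

Their sum at any vertex is at most $1+(3|\Sigma|+1)\zeta\le2$. Consequently,

$$\sum_\sigma p_{a\sigma}^2\le\sum_\sigma p_{a\sigma}\sum_{\pi_{ab}(\sigma')=\sigma}p_{b\sigma'}+4\zeta.$$

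Label the vertices independently with probabilities $p/2$, assigning any leftover probability arbitrarily. The expected fraction of satisfied edges is at most $\delta$, so the double sum averages to at most $4\delta$ over the edges. By regularity, $\sum_{a,\sigma}p_{a\sigma}^2\le5\delta|A|$.

Since $(p-\zeta)^2\le p^2+\zeta^2$ for $p\ge0$, we obtain

$$\sum_cx_c^2\le6\delta|A|+5/|B|\le7\delta|A|.$$

Also $\max_c|x_c|\le2$, so (9) gives $D\le168\delta t$. In either case, $F\ge e^{-0.42\varepsilon t/K}$.

The bounds on $L^=(t)$ for the two kinds of instance differ by the factor $e^{(1-0.92\varepsilon)t/K}$. This exceeds $e^{(1-\varepsilon)t/K}$, so the algorithm would distinguish them. □

## 3 FINITE-SAMPLE CONFIDENCE BOUNDS

With objective (1), no choice of $t$ is valid for all outputs. If $h$ indicates that two continuous variates coincide, then $Z^*=0$ while $L(t)>0$ always. We therefore forbid repetitions within a run.

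Assume $T_i\le n_i$, so that $K\ge1$, and perform $R\ge1$ runs. For each model $i$, run $r$ uses an ordered list of $T_i$ distinct observation indices. The lists are arbitrary, provided that they are independent of the data, and different runs may overlap.

Let $Y_r$ be the output of run $r$, and let $N^r_{ij}\in\{0,1\}$ indicate whether it used $X_{ij}$. Define the output polynomial

$$\hat F(u)=\frac1R\sum_{r=1}^RY_r\,u^{N^r},\qquad\bar Y=\hat F(1).$$

Write $\hat L(t)$ and $\hat C(k)$ for (3) and (4) with this objective. Both are zero if $\bar Y=0$. Otherwise, for $k\le K$, Theorem 1 computes each by one convex program, with no further simulation.

### 3.1 A Moment Inequality

**Theorem 4** For every $h\ge0$, every such choice of lists and every fixed $0<k\le K$,

$$\mathbb E\,\hat C(k)\le(Z^*)^k.\tag{10}$$

Consequently, for every $t>0$, the bounds $\hat L_k(t)=(e^{-t}\hat C(k))^{1/k}$ and $\hat L(t)$ satisfy

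$$P\big(\hat L_k(t)>Z^*\big)\le e^{-t},\qquad P\big(\hat L(t)>Z^*\big)\le(1+t\log K)e^{-t}.\tag{11}$$

The proof uses weights that undo a change of measure on all subsets of the data at once. We build them by factoring a density one coordinate at a time, a device familiar from Marton (1986).

**Lemma 1** Let $X=(X_1,\dots,X_n)$ have independent coordinates. Let $V=V(X)\ge0$ be bounded with $\mathbb EV>0$, and let $Q$ have density $V/\mathbb EV$ with respect to the law of $X$. There are positive functions $u_1(X),\dots,u_n(X)$ such that $\prod_ju_j=\mathbb EV/V$ almost surely under $Q$, and

$$\mathbb E_Q\Big[f(X_S)\prod_{j\in S}u_j\Big]\le\mathbb Ef(X_S)$$

for every index set $S$ and every measurable $f\ge0$.

*Proof.* Let $M_j(x_1,\dots,x_j)$ be the integral of $V$ over the remaining coordinates. Put $\rho_j=M_j/M_{j-1}$ if $M_{j-1}>0$, and $\rho_j=1$ otherwise. Then $\rho_j$ depends only on $x_1,\dots,x_j$ and integrates to one in $x_j$.

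The event $\Omega=\{M_j>0\text{ for all }j\}$ has $Q$-probability one, and on it $\prod_j\rho_j=V/\mathbb EV$. Set $u_j=1/\rho_j$ on $\Omega$ and $u_j=1$ elsewhere. Then

$$\mathbb E_Q\Big[f(X_S)\prod_{j\in S}u_j\Big]=\mathbb E\Big[1_\Omega f(X_S)\prod_{j\notin S}\rho_j\Big]\le\mathbb E\Big[f(X_S)\prod_{j\notin S}\rho_j\Big].$$

Fix $X_S$ and integrate the other coordinates in decreasing order of index. Each factor $\rho_j$ integrates to one, leaving $\mathbb Ef(X_S)$. □

*Proof of Theorem 4.* Condition on the lists. If $Z^*=0$, all outputs vanish almost surely, so assume $Z^*>0$. The infimum in (4) may be taken over a countable dense set, so $\hat C(k)$ is jointly measurable in $k$ and the data.

Let $V=\min(\hat C(k),b)$ for a constant $b$. We may suppose $\mathbb EV>0$. Apply Lemma 1 to all the observations, in any order. Each run uses distinct observations, so $\mathbb EY_r=Z^*$. The lemma gives

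$$\mathbb E_Q\hat F(u)\le Z^*,\qquad\mathbb E_Q\bar u_i\le1,\qquad D(u)=\log V-\log\mathbb EV\quad Q\text{-a.s.}$$

By Theorem 1(a), $\log V\le\Phi_k(u)$ almost surely under $Q$. Cancel $\log V$ and use $\log x\le x-1$ together with $n_i-kT_i\ge0$. This gives

$$\log\frac{\mathbb EV}{(Z^*)^k}\le k\Big(\frac{\hat F(u)}{Z^*}-1\Big)+\sum_i(n_i-kT_i)(\bar u_i-1).$$

The right side has nonpositive mean under $Q$. Letting $b\to\infty$ proves (10), and Markov's inequality gives the first bound in (11).

For the second bound we mix over $k$, in the manner of Robbins (1970). Put $E(k)=\hat C(k)/(Z^*)^k$ and

$$W=\frac{\bar Y}{Z^*}+t\int_1^KE(k)\,\frac{dk}k,$$

so that $\mathbb EW\le1+t\log K$.

If $\hat L(t)>Z^*$, Theorem 1(c) gives $k_0\le K$ with $E(k_0)>e^t$. Taking $u\equiv1$ in (4) shows that $\bar Y/Z^*>e^{t/k_0}$. Hence $W\ge e^t$ if $k_0\le1$.

Suppose instead that $k_0>1$. Since $D\ge0$ on $\mathcal S$, we have $E(k)\ge E(k_0)^{k/k_0}$ for $k\le k_0$. Therefore

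$$W\ge e^{t/k_0}+\frac t{k_0}\int_1^{k_0}e^{tk/k_0}\,dk=e^t.$$

Markov's inequality completes the proof. □

The range $k\le K$, which gave convexity in Theorem 1, is also the full range in which the penalized bound is both valid and nontrivial.

**Proposition 1** Let $m=1$, write $n=n_1\ge2$ and $T=T_1$, and use every list once. Let $k>K$. Then either $\hat C(k)=0$ for every $h$, or for every $t>0$ there is a model with $h\in\{0,1\}$ and $P(\hat L_k(t)>Z^*)>e^{-t}$.

*Proof.* Suppose $k(T-1)>n-1$. Let all coordinates of $u\in\mathcal S$ but one equal $x$, and let $x\to0$. Then $\hat F(u)=O(x^{T-1})$ and $e^{D(u)}\le x^{1-n}$, so $\hat C(k)=0$.

Otherwise, let $h$ be the product of $T$ Bernoulli($p$) inputs. With probability $p^n$ all observations equal one. In that case $\hat F=e_T$, where $e_j(u)$ is the $j$-th elementary symmetric mean. On $\mathcal S$, Newton's inequalities give $e_T\ge e_n^{(T-1)/(n-1)}$, and $e_n=e^{-D}\le1$. Hence $\hat C(k)=1$ and $\hat L_k(t)=e^{-t/k}$.

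This exceeds $Z^*=p^T$ whenever $p<e^{-t/(kT)}$. As $p$ increases to that value, $p^n$ tends to $e^{-tK/k}>e^{-t}$. □

### 3.2 Width of the Bounds

At budget $t$, the interval of Lam and Qian (2016) has asymptotic half-width $\sqrt{2t}\,s$. The same leading term bounds the distance from $\bar Y$ to the new confidence limits.

**Proposition 2** Let $0\le h\le1$, $K\ge2$ and $T=\sum_iT_i$. Draw the lists independently and uniformly at random.

(a) For every $t>0$,

$$\mathbb E\big[\bar Y-\hat L(t)\big]\le\sqrt{2t}\,s+\frac{2(t+\sqrt t)}K+\Delta\sqrt{\frac TR}.$$

(b) Fix $t$ and a model with $s>0$. Let all $n_i$ be of order $n\to\infty$, with $R/n\to\infty$ and $k\sim\sqrt{2t}\,Z^*/s$. Then

$$\bar Y-\hat L_k(t)\le(1+o_p(1))\sqrt{2t}\,s.$$

*Proof.* Let $g_{ij}=R^{-1}\sum_rY_r(N^r_{ij}-\tau_i)$. For $\bar Y>0$, put $b=g/\bar Y$ and $c=1/K+\max b_{ij}$. The maximum is nonnegative because the entries of $b$ sum to zero.

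Convexity in $y$ gives $\log\hat F(u)\ge\log\bar Y+\sum(\tau_i+b_{ij})\log u_{ij}$. On $\mathcal S$ we have $\sum_j\log u_{ij}=-\sum_j\phi(u_{ij})$. Using (5), for $k<1/c$ and $u\in\mathcal S$,

$$k\log\frac{\hat F(u)}{\bar Y}+D(u)\ge\sum_{i,j}\Big[(1-kc)\phi(u_{ij})-k|b_{ij}|\sqrt{2\phi(u_{ij})}\Big]\ge-\frac{k^2\|b\|^2}{2(1-kc)}.$$

Therefore

$$\log\frac{\bar Y}{\hat L_k(t)}\le\frac tk+\frac{k\|b\|^2}{2(1-kc)}.\tag{12}$$

The infimum of the right side over $0<k<1/c$ is $\sqrt{2t}\|b\|+ct$. By Theorem 1(c) and $1-e^{-x}\le x$,

$$\bar Y-\hat L(t)\le\sqrt{2t}\,\|g\|+t\big(1/K+\max g_{ij}\big).\tag{13}$$

This also holds when $\bar Y=0$.

Let $\bar g=\mathbb E[g\mid\text{data}]$. Then $\bar g_{ij}\le1/K$, and conditional independence of the runs gives $\mathbb E\|g-\bar g\|^2\le T/R$. It remains to bound $\|\bar g\|$.

Consider one run, with index set $S$. Write its output in the orthogonal decomposition $\sum_IY_I$ of Hoeffding (1948), with $Y_I=0$ unless $I\subseteq S$. Let $U_I$ be the average of $Y_I$ over the lists. The $U_I$ are orthogonal, and $U_{\{(i,j)\}}=G_i(X_{ij})/n_i$. By the Cauchy–Schwarz inequality,

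$$\mathbb EU_I^2\le P(I\subseteq S)\,\mathbb EY_I^2\le K^{-|I|}\,\mathbb EY_I^2,\qquad\text{where }\sum_I\mathbb EY_I^2\le1.$$

Suppose $I$ contains $d_i\le T_i$ observations of model $i$. The component $Y_I$ depends on the lists only through the positions of $I$. Given these positions, any other observation of model $i$ is used with probability $(T_i-d_i)/(n_i-d_i)$.

The coefficient of $U_I$ in $\bar g_{ij}$ is thus $1-\tau_i$ if $(i,j)\in I$, and $-(1-\tau_i)d_i/(n_i-d_i)$ otherwise. The squares of these coefficients sum over $j$ to

$$(1-\tau_i)^2\frac{d_in_i}{n_i-d_i}\le d_i.$$

Singletons therefore contribute at most $s^2$ to $\mathbb E\|\bar g\|^2$, and all other sets at most $\max_{d\ge2}dK^{-d}=2/K^2$. It follows that

$$\mathbb E\|g\|\le s+\frac{\sqrt2}K+\sqrt{\frac TR},\qquad\mathbb E\max g_{ij}\le\frac1K+\sqrt{\frac TR}.$$

Substituting in (13) proves (a).

For (b), the singleton part of $\bar g_{ij}$ is

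$$\frac{n_i-T_i}{n_i-1}\cdot\frac{G_i(X_{ij})-\bar G_i}{n_i},$$

where $\bar G_i$ is the sample mean of the $G_i(X_{ij})$. Its norm is $(1+o_p(1))s$ by the law of large numbers. The rest of $g$ has norm $O_p(1/K+R^{-1/2})=o_p(s)$.

The same decomposition gives $\operatorname{Var}\bar Y\le1/K+1/R$, so $\bar Y\to Z^*>0$ in probability. Finally, $kc\to0$ in probability, and (12) gives the claim. □

The value of $k$ in (b) may be estimated from pilot data that are not reused, since Theorem 4 applies conditionally on them.

Finite-sample validity has a cost. In the queue studied by Lam and Qian (2016), with $T_i=19$ and $n_i=50$, the asymptotic calibration uses $t=1.92$ for a one-sided error of $0.025$. The two bounds in (11) need $t=3.69$ and $t=5.54$, respectively. Here $K\approx2.6$, so Theorem 4 applies, but $K$ is too small for the exactness condition of Theorem 2(b).

## 4 CONCLUSION

For nonnegative simulation outputs, allowing the EL weights to sum to less than one turns the lower confidence bound into a geometric program. The relaxation has the optimal approximation exponent unless P = NP, and for outputs in $[0,1]$ it is exact under an explicit condition on the standard error. With runs drawn without replacement, it also gives finite-sample coverage for any number of runs.

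We have not determined whether the factor $1+t\log K$ in (11) is needed. It disappears when $K=1$, and Ming et al. (2026) remove it for a single sample mean.
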